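# On the Computational Cost of Logarithmic Regret in Adaptive Linear-Quadratic Regulators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Side information about the dynamics can lower the regret of an adaptive linear-quadratic regulator from the square root of the horizon to its logarithm. The known conditions for this improvement are statistical. For non-convex side information such as sparsity, they do not say whether a policy that runs in polynomial time can obtain it.

We show that it cannot, unless NP = RP. On sparse $p$-dimensional systems that satisfy the identifiability condition of Faradonbeh, Tewari and Michailidis, certainty equivalence has regret $\mathrm{poly}(p)\log n$. Yet a polynomial-time policy with regret $\mathrm{poly}(p)\,n^{1/2-\epsilon}$, for some $\epsilon>0$, exists *if and only if* NP = RP. This holds for open-loop stable systems with identity costs and Gaussian noise. The proof shows that a policy which beats the square-root rate reveals a hidden sparse vector through its inputs, and that finding this vector is NP-hard even under polynomial conditioning. Under the planted $k$-SUM conjecture, the same gap holds for the minimax regret over an entire sparse class. Finally, we determine how the regret of efficient policies depends on the weakest link of the system.

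## 1 Introduction

Consider a linear system with state $x(t)\in\mathbb R^p$ and input $u(t)\in\mathbb R^r$,
$$x(t+1)=A_0x(t)+B_0u(t)+w(t+1),\tag{1}$$
whose cost at time $t$ is $\|x(t)\|^2+\|u(t)\|^2$. The vectors $x(0)=w(0),w(1),\dots$ are independent and standard Gaussian. The operator does not know $\theta_0=[A_0,B_0]$. Performance is measured by the regret, the excess cost over $n$ steps relative to the optimal regulator.

Without structural knowledge, the best regret grows like $n^{1/2}$. The first policies with this rate required non-convex optimization [2]. Randomized forms of Certainty Equivalence (CE) [1,3,4] and a semidefinite relaxation [5] were later shown to attain it cheaply, and matching lower bounds followed [4,6]. In the unstructured problem, computation is therefore no obstacle.

Faradonbeh, Tewari and Michailidis [1] asked what side information makes the regret logarithmic. They introduced an identifiability condition under which constrained least squares gives regret $O(\log^2n)$ without exploration. Their examples include a known support, a subspace, a bound on the rank, and a bound on the number of non-zero entries.

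Logarithmic and polylogarithmic rates have since been proved when one matrix is known [7,8], for a known linear representation [9], and for degenerate costs [10]. Liu [11,12] characterized the minimax rates of affine families. These results concern convex side information. For sparse systems, Ibrahimi et al. [13] obtained a square-root rate with a mild dependence on the dimension.

This leaves a question that joins two aims of [1], efficient implementation and the use of side information: *can an efficient policy turn sparsity into logarithmic regret?* With a sparsity constraint, the estimation step of [1] is a combinatorial search, but that alone settles nothing. A policy need not compute this estimate, and it may choose inputs that make estimation easy. Moreover, identifiability excludes the short linear dependencies that classical reductions to sparse regression permit.

Our main result, Theorem 4, answers the question. Unless NP = RP, efficient policies on identifiable sparse systems cannot improve on the exponent $1/2$ at all, although the statistical rate is logarithmic. The assumption is necessary, since NP = RP yields an efficient logarithmic policy. The proof has two parts:

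1. A policy with regret below $c_0n^{1/2}$, for an absolute constant $c_0$, solves well-conditioned sparse recovery problems (Theorem 3).
2. Those problems are NP-hard under randomized reductions (Theorem 2).

Classical hardness results in control concern analysis and design for a given model [14]. Here the optimal regulator of every model is easy to compute. Computational-statistical gaps are known in reinforcement learning with linear value functions [15]. We are not aware of an earlier separation between regret rates for linear-quadratic systems.

Sparse regression is known to be hard without conditioning assumptions [16,17], and in noisy prediction problems [18,19]. Neither form suffices here, because the instance must be well conditioned and its data are available to any polynomial precision. Our reduction borrows several tools:

- locally dense codes and random labelings [20,21];
- the symmetric tensor construction of Austrin and Khot [22], which Bhattiprolu and Lee [23] carried over to the reals;
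- the isolation lemma [24].

What we add to them is polynomial stability.

Section 2 sets up the problem. Section 3 gives the statistical rate and introduces the recovery problem. Section 4 treats efficient policies. Proofs are in the appendices.

**Remark 1 (Constants).** The letter $C$ denotes absolute constants that may change from line to line.

We write $A'$ for the transpose, $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. The number of non-zero entries is $\|\cdot\|_0$, and a vector is $k$-sparse if this number is at most $k$.

## 2 Problem Formulation

For $\theta=[A,B]$, let $K(\theta)$ be the positive definite solution of the Riccati equation, and define $M(\theta)$ and the optimal feedback $L(\theta)$ by
$$K=I+A'KA-L'ML,\qquad M=I+B'KB,\qquad L=-M^{-1}B'KA.\tag{2}$$
Put $\widetilde L(\theta)=[I_p,L(\theta)']'$. Then $\theta_2\widetilde L(\theta_1)$ is the closed-loop matrix of the system $\theta_2$ under the feedback designed for $\theta_1$. The regret of a policy is
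$$\mathcal R_n=\mathbb E\sum_{t=0}^{n-1}\big\|M(\theta_0)^{1/2}\big(u(t)-L(\theta_0)x(t)\big)\big\|^2.\tag{3}$$
This is the expected excess cost when the final state is charged $x(n)'K(\theta_0)x(n)$ [1,6].

To keep stabilization out of the picture, we work inside
$$\Theta=\{[A,B]:\ \|A\|\le 1/4,\ \|B\|\le1\}.$$

**Proposition 1 (Uniform stability).** There is an absolute constant $C_L\geq1$ such that all $\theta_1,\theta_2\in\Theta$ satisfy
$$\|L(\theta_1)\|\le\tfrac14,\quad \|\theta_2\widetilde L(\theta_1)\|\le\tfrac12,\quad I\preceq M(\theta_1)\preceq3I,\quad \|L(\theta_1)-L(\theta_2)\|\le C_L\|\theta_1-\theta_2\|.$$

Side information is a known set $\Gamma_0\subset\Theta$ that contains $\theta_0$.

**Definition 1 (Identifiability [1]).** The parameter $\theta_0$ is *$\beta$-identifiable* in $\Gamma_0$ if, for all $\theta_1,\theta_2\in\Gamma_0$,
$$\|L(\theta_2)-L(\theta_0)\|\le\beta\,\|(\theta_2-\theta_0)\widetilde L(\theta_1)\|.\tag{4}$$

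We combine the sparsity condition of [1] with a known coarse approximation $\bar\theta$.

**Definition 2 (Sparse classes).** Let $p\ge8$ and $r\le p$. Let $\bar\theta=[\bar A,\bar B]$ be rational, with $\|\bar A\|\le1/8$, $\|\bar B\|\le1/2$ and $\|\bar\theta\|_0\le s\le p$. The associated *sparse class* is
$$\Gamma_0=\{\theta:\ \|\theta\|_0\le s,\ \|\theta-\bar\theta\|_F\le1/p\}\subset\Theta.$$
The pair $(\Gamma_0,\theta_0)$ is *admissible* if $\theta_0\in\Gamma_0$ is $p$-identifiable in $\Gamma_0$. The class is *uniformly admissible* if this holds for all its members.

**Definition 3 (Efficient policies).** A policy is *efficient* if it is implemented by a randomized Turing machine of the following kind. The machine receives $(\bar\theta,s,n)$, may request observed states rounded to any number of binary places, and outputs rational inputs. Its total running time is polynomial in $n$, in the length of $(\bar\theta,s)$, and in $\log(2+\max_t\|x(t)\|)$.

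Such a policy may be nonlinear, may use the horizon, and may explore in any way.

## 3 General Adaptive Policies

We first place no limit on computation.

### 3.1 Regulation

The following is the Generalized Certainty Equivalence (GCE) policy of [1], with each estimate based on the latest episode. The tolerances allow a finite-precision implementation.

**Algorithm 1 (GCE).** Start from any $\widehat\theta_0\in\Gamma_0$. In episodes $j=0,1,2,\dots$ of length $2^j$:

- Apply $u(t)=L(\widehat\theta_j)x(t)+\nu(t)$, where the rounding error satisfies $\|\nu(t)\|\le n^{-1/2}$.
- Choose $\widehat\theta_{j+1}\in\Gamma_0$. With conditional probability at least $1-1/n$, it must minimize $\sum_t\|x(t+1)-\theta\widetilde L(\widehat\theta_j)x(t)\|^2$ over $\theta\in\Gamma_0$ to within $1$. The sum runs over the episode.

**Theorem 1 (GCE rate).** Let $\Gamma_0\subset\Theta$ be arbitrary, and let $\theta_0$ be $\beta$-identifiable in it, with $\beta\ge1$. Then GCE satisfies $\mathcal R_n\le C\beta^2p^3\log n$ for all $n\ge2$.

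This is a finite-time form of Theorem 5 of [1]. On admissible pairs it gives $\mathcal R_n\le Cp^5\log n$, however small the non-zero entries of $\theta_0$ may be.

For a known support or a subspace, the update is a convex program, so GCE is efficient. A bound on the rank, in contrast, does not lead to identifiability.

**Proposition 2 (Rank condition).** Suppose $A_0\ne0$, and $\Gamma_0$ contains all matrices near $\theta_0$ whose rank is at most $\operatorname{rank}\theta_0$. Then (4) fails for every $\beta$.

Of these four kinds of side information, only sparsity remains to be understood.

### 3.2 Identification

Closed-loop data reveal $\theta_0\widetilde L$. Recovering a sparse row of $\theta_0$ is therefore a sparse linear system, and identifiability requires this system to be well conditioned.

**Definition 4 (Stable recovery).** An instance consists of $\Phi\in\mathbb Z^{m\times r}$, $y\in\mathbb Z^m$, an integer $k\geq1$, and an integer $\Lambda\ge\max\{m,r,k,\|\Phi\|\}$ written in unary. It is *stable* if $y=\Phi h$ for some $h\in\{0,1\}^r$ with $k$ ones, and
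$$\|v\|\le\Lambda\|\Phi v\|\qquad\text{for all }(k+1)\text{-sparse }v,\tag{5}$$
$$\|v-h\|\le\Lambda\|\Phi(v-h)\|\qquad\text{for all }k\text{-sparse }v.\tag{6}$$
It is *uniformly stable* if, in addition, (5) holds for all $(2k+1)$-sparse $v$. The task is to find $h$.

By (6), the solution is unique and survives inverse-polynomial errors in $y$. Even so, it is hard to find.

**Theorem 2 (Hardness of stable recovery).** If a randomized polynomial-time algorithm solves every stable instance with probability at least $2/3$, then NP = RP.

## 4 Efficient Adaptive Policies

### 4.1 The square-root barrier

The next result turns a regulator into a recovery algorithm. Set $c_0=10^{-10}$.

**Theorem 3 (Regulation implies recovery).** Fix an integer $a\ge4$ and let $n=p^a$. Suppose that, for all large $p$, an efficient policy has $\mathcal R_n\le c_0n^{1/2}$ on every admissible pair in which the non-zero entries of $\theta_0$ have modulus at least $n^{-1/4}/p$. Then stable instances can be solved with probability at least $2/3$ in randomized polynomial time.

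If the regret bound is assumed only on uniformly admissible classes, the conclusion holds for uniformly stable instances.

To prove this, we build a system whose nominal optimal feedback encodes $\Phi$, and hide $h$ at scale $n^{-1/4}$ in one row of $B_0$. Under the nominal feedback, that row acts only through the known vector $y=\Phi h$. Hence a surrogate system with the same closed loop can be simulated without knowing $h$.

A policy with small regret explores too little to tell the two systems apart. This step is the usual argument for square-root lower bounds [1,4]. It gives no statistical lower bound here, because the policy is not required to regulate the surrogate. It does show that the policy behaves on the surrogate as it would on the true system, where nearly optimal inputs reveal $h$.

**Theorem 4 (Computational barrier).** The following are equivalent.

1. For some $\epsilon>0$ and $b<\infty$, an efficient policy has $\mathcal R_n\le p^{b}n^{1/2-\epsilon}$ on all admissible pairs, for all $n\ge2$.
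2. An efficient policy has $\mathcal R_n\le Cp^5\log n$ on all admissible pairs, for all $n\ge2$.
3. NP = RP.

More precisely, suppose NP $\ne$ RP. Then for every efficient policy and every integer $a\ge4$, there are admissible pairs of arbitrarily large dimension on which
$$\mathcal R_n>c_0\,n^{1/2}\qquad\text{at } n=p^a.$$
On the same pairs, GCE has $\mathcal R_n\le Cp^5\log n$.

The exponent $a$ is arbitrary, so no polynomial burn-in period removes the gap. The dimension must be allowed to grow, since in fixed dimension one can enumerate all supports.

### 4.2 Minimax regret

As in [1], Theorem 4 imposes identifiability at the true parameter. Under an average-case assumption, the gap also holds when every member of the class is identifiable.

For a prime $r$, draw $\Phi$ uniformly from $\{0,\dots,r-1\}^{10k\times r}$, and draw $h\in\{0,1\}^r$ uniformly among vectors with $k$ ones. The *planted $k$-SUM* problem gives $\Phi$ and $\Phi h \bmod r$, and asks for a binary vector with $k$ ones and the same residue. We use the following weak form of the conjectured hardness of such problems (see [26]).

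**Assumption 1 (Planted $k$-SUM).** There is no $b<\infty$ such that, for every fixed $k$ and all large primes $r$, this problem can be solved with probability at least $1/2$ in time $O(r^b)$.

**Theorem 5 (Minimax gap).** Under Assumption 1, for every efficient policy and every integer $a\ge4$, there are sparse classes of arbitrarily large dimension with the following property. At $n=p^a$, the policy has $\sup_{\theta_0\in\Gamma_0}\mathcal R_n>c_0n^{1/2}$, whereas GCE has $\sup_{\theta_0\in\Gamma_0}\mathcal R_n\le Cp^5\log n$.

### 4.3 Optimality

An efficient policy can avoid the combinatorial search by exploring until the support becomes visible. Up to polynomial factors in $p$ and $\log n$, it cannot do better.

**Theorem 6 (Efficient rates).** Consider admissible pairs in which the non-zero entries of $\theta_0$ have modulus at least a known rational $\tau\in[0,1]$. Some efficient policy satisfies
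$$\mathcal R_n\le Cp^5\min\{n^{1/2},\ \tau^{-2}\log^2n\}\qquad(n\geq2).$$
Conversely, fix integers $a\ge4$ and $b\ge2$, and let $n=p^a$ and $\tau=p^{-b}$. Unless NP = RP, no efficient policy guarantees
$$\mathcal R_n\le c_0\min\{n^{1/2},\ (p\tau)^{-2}\}\qquad\text{for all large }p.$$

The statistical bound of Theorem 1 does not involve $\tau$. The price of weak links is thus entirely computational.

## 5 Concluding Remarks

Identifiability guarantees that a logarithmic policy exists, but not that it can be computed. For sparse systems, the regret exponent is $0$ with unlimited computation and, unless NP = RP, exactly $1/2$ in polynomial time.

The polynomials in our reduction have large degree, and we have not determined the sharp dependence on $p$. We also leave open whether Theorem 5 follows from NP $\neq$ RP alone. That question resembles the complexity of decoding below half the minimum distance of a code.

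## A Proofs of Main Results

### A.1 Proof of Theorem 1

Write $x(t)=\mu(t)+w(t)$, where $\mu(t)$ is determined before $w(t)$ is drawn. Proposition 1 gives $\|\mu(t+1)\|\le\|x(t)\|/2+1$, so $\mathbb E\|x(t)\|^2\le Cp$.

Fix a completed episode $j$ of length $N=2^j$. Let $\Delta=(\widehat\theta_{j+1}-\theta_0)\widetilde L(\widehat\theta_j)$, so that $\|\Delta\|\le1$. With sums over the episode, define
$$S=\sum_t\big(w(t+1)+B_0\nu(t)\big)x(t)',$$
$$Y=\sum_t\big(w(t)w(t)'-I+\mu(t)w(t)'+w(t)\mu(t)'\big).$$
Orthogonality of martingale differences and the bound $\|\nu(t)\|\le N^{-1/2}$ give $\mathbb E\|S\|_F^2+\mathbb E\|Y\|_F^2\le Cp^2N$.

When the minimization succeeds, comparison with $\theta_0$ yields $\sum_t\|\Delta x(t)\|^2\le2\operatorname{tr}(\Delta'S)+1$. Also $\sum_tx(t)x(t)'\succeq NI+Y$. Hence
$$N\|\Delta\|_F^2\le1+\|\Delta\|_F\,(2\|S\|_F+\|Y\|_F),$$
and therefore
$$\|\Delta\|_F^2\le\frac2N+\frac{(2\|S\|_F+\|Y\|_F)^2}{N^2}.\tag{7}$$
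Failure adds at most $1/n$ to $\mathbb E\|\Delta\|^2$. By (4),
$$\mathbb E\|L(\widehat\theta_{j+1})-L(\theta_0)\|^2\le C\beta^2p^2/N.$$

During episode $j+1$, split the state into three responses and bound their contributions to (3).

- The response to the initial state of the episode decays geometrically and contributes at most $Cp$.
- The response to $\nu$ has norm at most $2n^{-1/2}$. Together with $\nu$ itself, it contributes at most $C$.
- The response to the new noise has conditional second moment at most $Cp$, given $\widehat\theta_{j+1}$. Over $2N$ steps it contributes at most $C\beta^2p^3$.

Episode $0$ contributes at most $Cp$, and there are $O(\log n)$ episodes. ∎

### A.2 Proof of Theorem 2

We reduce from Exact Cover, which is NP-complete [25]. Its input is a list of non-empty subsets of a finite universe, and the question is whether some of them partition the universe. Choose a large multiple $d$ of $4$, of size linear in the input, such that there are at most $d/4$ sets and at most $d/4$ elements.

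Call a matrix $H$ *$(w,j)$-degenerate* if there are $j$ orthonormal vectors $v$, supported on a common set of $w$ coordinates, each with $\|Hv\|\le1/2$.

**Lemma 1.** Let $H$ be an $m\times J$ matrix with independent entries uniform on $\{0,\dots,P-1\}$. For $j\in\{1,2\}$ and $j\le w\le J$, it is $(w,j)$-degenerate with probability at most
$$J^w(5wP)^{jw}(4w/P)^{jm}.$$

**Lemma 2.** Let $\mathcal Z$ be a family of more than $d^{3d}$ sets of size $d$, each with at least $d/4$ points outside any other member. Label the points independently. Each of at most $d/4$ labels has probability $d^{-2}$, and otherwise the point is blank. Fix a set of labels. With probability at least $1/4$, some member of $\mathcal Z$ carries each of these labels exactly once and no other label.

*Step 1: a unique transversal.* Put
$$N=d^{424},\qquad J=dN,\qquad P=d^{20},\qquad T=J^2.$$
Divide $J$ coordinates into $d$ groups of size $N$, and let $G\in\{0,1\}^{d\times J}$ compute the group sums. A *transversal* is a vector $z\in\{0,1\}^J$ with $Gz=\mathbf 1$.

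Draw $H$ as in Lemma 1, with $20d$ rows. For $w=3jd/4$, the bound of the lemma is at most $d^{(318.75+33-360)jd}$. So, with probability $1-o(1)$, the matrix $H$ is neither $(3d/4,1)$-degenerate nor $(3d/2,2)$-degenerate. Assume this from now on.

Let $f=Hz^0$ for a uniformly random transversal $z^0$, and let $\mathcal Z$ be the set of transversals with $Hz=f$. There are $d^{424d}$ transversals and at most $(dP)^{20d}=d^{420d}$ values of $Hz$. Thus $|\mathcal Z|>d^{3d}$ with probability at least $1-d^{-d}$. By non-degeneracy, distinct members of $\mathcal Z$ differ in more than $3d/4$ coordinates, so their supports satisfy the hypothesis of Lemma 2.

Label the coordinates by the given sets, as in that lemma. Let $E$ be the matrix whose $i$-th column is the indicator vector of the label of coordinate $i$, or zero if the coordinate is blank. The labels of any transversal with $Ez=\mathbf 1$ form an exact cover. If a cover exists, then with probability at least $1/4$ some $z\in\mathcal Z$ has $Ez=\mathbf 1$.

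Finally, draw $\omega$ uniformly from $\{1,\dots,2J\}^J$ and $\omega_0$ uniformly from $\{1,\dots,2dJ\}$. The isolation lemma [24] states that any fixed non-empty subset of $\{0,1\}^J$ has a unique minimizer of $\omega'z$ with probability at least $1/2$. Consequently, if a cover exists, then with probability at least $1/(32dJ)$ the matrix $H$ is non-degenerate and exactly one transversal $z^\star$ satisfies
$$Gz=\mathbf 1,\qquad Hz=f,\qquad Ez=\mathbf 1,\qquad\omega'z=\omega_0.\tag{8}$$
We work on this event.

*Step 2: the instance.* The unknown is a matrix $X\in\mathbb R^{J\times J}$, viewed as a vector with $r=J^2$ entries. Let $z$ denote its diagonal. Impose (8) together with the homogeneous equations
$$X=X',\qquad GX=\mathbf 1z',\qquad HX=fz'.\tag{9}$$
Write the whole system as $\Phi X=y$, and set $k=d^2$. The binary matrix $h=z^\star z^{\star\prime}$ is a solution with $k$ ones. For large $d$, we have $\|H\|,\|f\|\le J$ and $\|\Phi\|,\|y\|\le T$. We shall prove stability with $\Lambda=T^{12}$, using two observations.

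**(a)** *If $v\ne0$ and $\|Hv\|\le\|v\|/T$, then more than $3d/4$ entries of $v$ have modulus at least $\|v\|/T$.*

Otherwise, setting the smaller entries to zero gives a $(3d/4)$-sparse vector $\tilde v$ with $\|\tilde v\|\ge\|v\|/2$ and $\|H\tilde v\|\le(1+J^{3/2})\|v\|/T\le\|v\|/4$. This contradicts non-degeneracy.

**(b)** *If every equation in (9) holds to within $\delta$ and $|z_i|>(N+1)\delta$, then both row $i$ and column $i$ of $X$ have a non-zero entry in every group.*

Indeed, each group sum of column $i$ is within $\delta$ of $z_i$. By approximate symmetry, each group sum of row $i$ is within $(N+1)\delta$ of $z_i$.

*Step 3: proof of (5).* Let $X$ be $(d^2+1)$-sparse, with largest entry of modulus $1$. Suppose, for a contradiction, that $\|\Phi X\|\le\delta:=T^{-7}$.

First assume $\|z\|\ge T^{-4}$. Call a group *active* if it contains an entry of $z$ of modulus at least $\|z\|/T$. For an active group $\gamma$, let $w_\gamma$ count its entries of modulus at least $\|z\|/T^2$. For other groups, put $w_\gamma=0$.

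Since $\|Hz\|\le\delta$, observation (a) gives $\sum_\gamma w_\gamma>3d/4$. Since $\|Gz\|\le\delta$, a large entry is offset within its group by another of modulus at least $\|z\|/(2NT)\geq\|z\|/T^2$. So $w_\gamma\ge2$ for every active group.

By (b), the block of $X$ indexed by groups $(\gamma,\gamma')$ has at least $\max(w_\gamma,w_{\gamma'})$ non-zero entries. If $d_1$ groups are active, it follows that
$$\|X\|_0\ge(2d-d_1)\sum_\gamma w_\gamma\ge(2d-d_1)\max\{3d/4,\,2d_1\}\ge\tfrac98d^2.$$
For the last inequality, treat $d_1\le d/2$ and $d_1>d/2$ separately. This contradicts $\|X\|_0\le d^2+1$.

Hence $\|z\|<T^{-4}$. By the last equation in (9), every column $v$ of $X$ satisfies $\|Hv\|\le T^{-3}$. Choose $i\ne j$ with $|X_{ij}|=1$, and let $V\in\mathbb R^{J\times2}$ consist of columns $j$ and $i$. Rows $i$ and $j$ of $V$ form a matrix within $T^{-3}$ of $\pm I_2$.

Let $U$ be the set of rows in which $V$ has an entry of modulus at least $1/T$. Setting the other rows to zero gives a matrix $\widetilde V$ whose smallest singular value is at least $1/2$, and
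$$\|H\widetilde V\|\le\sqrt2\,\big(T^{-3}+J^{3/2}/T\big)\le1/4.$$
Every unit vector $v$ in its range thus has $\|Hv\|\le1/2$. Since $H$ is not $(3d/2,2)$-degenerate, $|U|>3d/2$.

By approximate symmetry, each column of $X$ indexed by $U$ has norm at least $1/(2T)$. By (a), each of them has more than $3d/4$ non-zero entries. Again $\|X\|_0>\frac98d^2$, a contradiction.

We conclude by homogeneity that
$$\|X\|_F\le T^8\|\Phi X\|\qquad\text{for all }(d^2+1)\text{-sparse }X.\tag{10}$$

*Step 4: proof of (6).* Let $X$ be $d^2$-sparse and put $\delta=\|\Phi X-y\|$. If $\delta\ge T^{-2}$, then (10) gives
$$\|X-h\|_F\le T^8(\delta+T)+d\le T^{12}\delta.$$

Suppose instead that $\delta<T^{-2}$. Each group $\gamma$ then contains an index $i_\gamma$ with $|z_{i_\gamma}|\ge1/(2N)>(N+1)\delta$. By (b), block $(\gamma,\gamma')$ has a non-zero entry in row $i_\gamma$ and one in column $i_{\gamma'}$. There are $d^2$ blocks, so each has exactly one non-zero entry, located at $(i_\gamma,i_{\gamma'})$.

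The equations involving $G$ show that these entries are within $2\delta$ of $1$. Hence $\|X-\tilde z\tilde z'\|_F\le2d\delta$ for a transversal $\tilde z$. The integer vector $\Phi(\tilde z\tilde z')-y$ has norm at most $(1+2dT)\delta<1$, so it vanishes. Thus $\tilde z=z^\star$ and $\|X-h\|_F\le2d\delta$.

*Step 5: conclusion.* Run the assumed algorithm, with its time limit, on polynomially many independent draws of the instance. Accept only if the diagonal of some output yields an exact cover. This never accepts a negative input, and it accepts a positive one with probability at least $1/2$. So Exact Cover is in RP. ∎

### A.3 Proof of Theorem 3

Fix a stable instance and a coordinate $i\le r$. We determine $h_i$ with probability at least $3/4$. Repetition and majority votes, over all coordinates, then give $h$.

*Step 1: the system.* Let $p=C\Lambda^6$ for a sufficiently large integer $C$, and let $n=p^a$. Increasing $\Lambda$ preserves stability, so we may assume the regret bound applies to this $p$. Choose a rational $\sigma$ with $n^{-1/4}/40\le\sigma\le n^{-1/4}/20$.

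Let $W$ be diagonal, with $W_{ii}=1$ and all other diagonal entries equal to $k$. Put
$$\Psi=\Phi W,\qquad g=\sigma W^{-1}h,\qquad \ell=k+1.$$
Then
$$\Psi g=\sigma y,\qquad g_i=\sigma h_i,\qquad\|g\|^2\le2\sigma^2,\qquad\|\Psi\|\le\Lambda^2.$$

The state consists of scalars $\xi^0,\eta^0$, blocks $\xi^j\in\mathbb R^m$ and $\eta^j\in\mathbb R^r$ for $1\le j\le\ell^2$, and idle coordinates that bring the dimension to $p$. The $\xi$-coordinates and the idle coordinates are pure noise, meaning that their rows of $\theta_0$ vanish. The others obey
$$\begin{aligned}\eta^j(t+1)&=-\frac{1}{8\Lambda^2}\Psi'\xi^j(t)+\frac1{2\ell}u(t)+\text{noise},\\ \eta^0(t+1)&=\tfrac18\,\xi^0(t)+g'u(t)+\text{noise}.\end{aligned}\tag{11}$$
This defines $\theta_0$. Let $\bar\theta$ be the same matrix with $g=0$, and set $s=\|\bar\theta\|_0+k\le10\Lambda^4$.

We have $\|\bar A\|\le1/8$, $\|\bar B\|=1/2$ and $\|g\|\le1/p$. So $(\bar\theta,s)$ defines a sparse class $\Gamma_0$ that contains $\theta_0$. Its description does not involve $h$.

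*Step 2: the optimal feedback.* The $\eta$-columns of $A_0$ vanish, so by (2) the matrix $K(\theta_0)$ acts as the identity on the $\eta$-coordinates. The ranges of $A_0$ and $B_0$ lie in these coordinates. Hence
$$M(\theta_0)=\tfrac54I+gg',\qquad L(\theta_0)=-M(\theta_0)^{-1}B_0'A_0.$$
Writing $\bar L=L(\bar\theta)$ and $\alpha=1/(20\ell\Lambda^2)$, we obtain
$$\bar Lx=\alpha\Psi'\sum_{j\ge1}\xi^j,\qquad L(\theta_0)x=\bar Lx-\kappa\,\zeta\,g,\tag{12}$$
where $\kappa=(\frac54+\|g\|^2)^{-1}\in[\frac34,\frac45]$ and
$$\zeta=\tfrac18\xi^0+g'\bar Lx=\tfrac18\xi^0+\alpha\sigma\,y'\sum_{j\ge1}\xi^j.$$
The variable $\zeta(t)$ can be computed without knowing $h$. Under any policy it is centered Gaussian, with variance in $[1/64,1]$.

**Lemma 3.** The pair $(\Gamma_0,\theta_0)$ is admissible. If the instance is uniformly stable, then $\Gamma_0$ is uniformly admissible.

The non-zero entries of $\theta_0$ have modulus at least $\min\{1/(8\Lambda^2),\sigma/k\}\ge n^{-1/4}/p$. The hypothesis therefore applies. With $e(t)=u(t)-L(\theta_0)x(t)$, it gives
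$$\sum_{t<n}\mathbb E\|e(t)\|^2\le c_0n^{1/2}.\tag{13}$$

*Step 3: the inputs reveal $h_i$.* Choose $t$ uniformly from $\{0,\dots,n-1\}$, and form
$$Z=\frac{(\bar Lx(t)-u(t))_i}{\sigma\zeta(t)}=\kappa h_i-\frac{e_i(t)}{\sigma\zeta(t)}.$$
Declare $h_i=1$ if $Z>3/8$, and $h_i=0$ otherwise. The answer is correct, with margin $1/8$, whenever $|\zeta(t)|\ge1/160$ and $|e_i(t)|\le\sigma/640$.

The first condition fails with probability at most $0.04$. By (13), $\mathbb E e_i(t)^2\le1600c_0\sigma^2$, so the second fails with probability at most $640^2\cdot1600c_0<0.07$.

*Step 4: the surrogate.* Replace the second line of (11) by
$$\eta^0(t+1)=\zeta(t)+\text{noise}.$$
This system can be simulated from $\Phi$ and $y$. Its conditional mean differs from that of $\theta_0$ in one coordinate, by
$$g'(u-\bar Lx)=g'e-\kappa\zeta\|g\|^2.$$
Run the policy with input $(\bar\theta,s,n)$ on each system. By the chain rule, the Kullback–Leibler divergence of the true trajectory law from the surrogate law is
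$$\frac12\sum_{t<n}\mathbb E\big(g'e(t)-\kappa\zeta(t)\|g\|^2\big)^2\le2\sigma^2c_0n^{1/2}+4n\sigma^4\le10^{-4},$$
where the expectation is under $\theta_0$. By Pinsker's inequality, the total variation distance is below $0.01$. So the test of Step 3, run on the surrogate, errs with probability at most $0.12$.

*Step 5: finite precision.* Stop the experiment, with an arbitrary answer, if a state coordinate exceeds $2^n$ in modulus. Under $\theta_0$ we have $\mathbb E\|x(t)\|^2\le C(p+\mathcal R_n)$, so stopping adds at most $0.01$ to the error probability. Until then, the policy uses at most $n_1=p^{O(1)}$ operations, and hence reads at most $n_1$ binary places of any state.

In the surrogate, $x(t+1)$ is a known linear function of $w(t)$, $w(t+1)$ and the exact input $u(t)$. Numerical errors therefore do not accumulate. Given the past, each coordinate is Gaussian with unit variance, so it lies within $2^{-n_1-n}$ of a rounding boundary with probability $O(2^{-n})$.

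Generating the noise with polynomially many digits thus reproduces everything the policy reads, except with probability $0.01$. The margin in Step 3 absorbs the error in evaluating $Z$. The total error probability is below $1/4$, and the running time is polynomial in $\Lambda$. ∎

### A.4 Proof of Theorem 4

The lower bound follows from Theorems 2 and 3, and the bound for GCE from Theorem 1. Taking $a>b/\epsilon$ shows that statement 1 implies statement 3. Clearly statement 2 implies statement 1.

Now suppose NP = RP. We implement GCE, starting from $\bar\theta$. The Riccati iteration converges geometrically on $\Theta$, so feedback matrices can be computed to polynomially many digits. The least-squares objective has a Lipschitz constant polynomial in $n$, $p$ and $\max_t\|x(t)\|$. Hence polynomially many digits of the data and of $\theta$ suffice for the required tolerance.

To discretize $\theta\in\Gamma_0$, round each non-zero entry toward the corresponding entry of $\bar\theta$, on a fine grid through that entry, and keep the zeros. The result stays in $\Gamma_0$.

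Minimizing a rational quadratic function over these grid points takes polynomially many calls to an NP oracle. Since NP = RP, all calls can be answered in randomized polynomial time with total error probability at most $1/n$. If the output is not in $\Gamma_0$, use $\bar\theta$ instead. Theorem 1 gives statement 2. ∎

### A.5 Proof of Theorem 5

GCE has the stated bound on every uniformly admissible class, by Theorem 1. Suppose some efficient policy has regret at most $c_0n^{1/2}$ at $n=p^a$ on all such classes of large dimension. Theorem 3 then solves uniformly stable instances in time $\Lambda^{O(1)}$, with an exponent independent of $k$.

Fix $k$ and draw a planted instance. By Lemma 1, the probability that $\Phi$ is $(2k+1,1)$-degenerate is at most
$$r^{3k}(15kr)^{3k}(12k/r)^{10k},$$
which tends to zero as $r\to\infty$. Outside this event, $(\Phi,\Phi h,k)$ is uniformly stable with $\Lambda=r^2$.

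The entries of $\Phi h$ lie in $[0,kr)$, so their residues leave at most $k^{10k}$ candidates for $y$. Run the solver, with its time limit, on each candidate and check the outputs. This solves planted $k$-SUM with probability at least $2/3-o(1)$ in time $k^{10k}r^{O(1)}$, contradicting Assumption 1. ∎

### A.6 Proof of Theorem 6

For the lower bound, put $n'=p^{\min\{a,\,4b-4\}}\ge p^4$. Then
$$(n')^{1/2}=\min\{n^{1/2},(p\tau)^{-2}\},\qquad (n')^{-1/4}/p\ge\tau.$$
The regret (3) is non-decreasing in time. So the first $n'$ steps of a policy with the stated guarantee satisfy the hypothesis of Theorem 3, and Theorem 2 gives NP = RP.

For the upper bound, apply independent random sign vectors as inputs for $N$ steps, at cost at most $CpN$. Compute a least-squares estimate $\widehat\theta$, to within $1$, over the ball $\|\theta-\bar\theta\|_F\le1/p$. This is a convex program.

Repeat the derivation of (7) with regressor $(x(t),u(t))$, whose fresh part is $(w(t),u(t))$. It bounds $\|\widehat\theta-\theta_0\|_F^2$ in the same way, with $\mathbb E\|S\|_F^2+\mathbb E\|Y\|_F^2\le Cp^2N$. There are now two ways to continue.

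First, take $N=\lceil n^{1/2}\rceil$ and apply $L(\widehat\theta)$ afterwards. Proposition 1 and the argument of A.1 give $\mathcal R_n\le Cp^3n^{1/2}$.

Second, note that the entries of $S$ and $Y$ are polynomials of degree at most two in independent Gaussian and sign variables. For such polynomials, hypercontractivity [27] bounds the $L^j$ norm by $j-1$ times the $L^2$ norm, for $j\ge2$. Taking $j$ of order $\log n$ gives
$$\|\widehat\theta-\theta_0\|_F\le CpN^{-1/2}\log n$$
with probability at least $1-1/n$. With $N=\lceil Cp^2\tau^{-2}\log^2n\rceil$, thresholding at $\tau/2$ then finds the support of $\theta_0$.

Run GCE on the members of the ball supported on the estimated support, or apply zero inputs if there are none. This set is convex, so the policy is efficient. For the true support it is a subset of $\Gamma_0$ containing $\theta_0$, so $\theta_0$ is $p$-identifiable in it.

By A.1, the run that uses the true support costs at most $Cp^5\log n$. The actual run coincides with it when the estimate is correct, and the remaining event contributes at most $Cp$. Choosing the continuation with the smaller bound completes the proof. ∎

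## B Proofs of Auxiliary Results

**Proof of Proposition 1.** Comparison with the zero input gives $I\preceq K\preceq\frac{16}{15}I$, and hence the bounds on $M$. With $V=K^{1/2}B$, we have $L=-(I+V'V)^{-1}V'K^{1/2}A$ and $\|(I+V'V)^{-1}V'\|\le1/2$. So $\|L\|\le1/4$, and the closed-loop bound follows.

Write $K_i=K(\theta_i)$, $L_2=L(\theta_2)$ and $D_i=\theta_i\widetilde L(\theta_2)$. By optimality,
$$K_1\preceq I+L_2'L_2+D_1'K_1D_1,\qquad K_2=I+L_2'L_2+D_2'K_2D_2.$$
Subtracting, and repeating with the indices exchanged, gives
$$\|K_1-K_2\|\le\tfrac14\|K_1-K_2\|+C\|\theta_1-\theta_2\|.$$
Thus $K$ is Lipschitz on $\Theta$. So is $L=-M^{-1}B'KA$, being a product of bounded Lipschitz factors. ∎

**Proof of Proposition 2.** Write $K=K(\theta_0)$, $L=L(\theta_0)$ and $D=A_0+B_0L$. Equation (2) gives $L=-B_0'KD$ and $K=I+L'L+D'KD$. If $D=0$, then $L=0$ and $A_0=0$. Hence $D\ne0$.

Choose a small $V\in\mathbb R^{p\times r}$ with $DV\ne0$, and put $\theta_2=\theta_0+DV[-L,I_r]$. The columns of $\theta_2$ lie in the column space of $\theta_0$, so $\theta_2\in\Gamma_0$. Also $(\theta_2-\theta_0)\widetilde L(\theta_0)=0$.

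Condition (4) would force $L(\theta_2)=L$. The two systems would then share $D$, and by the Lyapunov equation also $K$. The identity $L=-B'KD$ for both systems gives $V'D'KD=0$. This contradicts $DV\ne0$, since $K\succ0$. ∎

**Proof of Lemma 1.** There are at most $J^w$ supports. For each one, the orthonormal $j$-frames have a net of at most $(5wP)^{jw}$ frames that approximates every vector to within $1/(2wP)$. If $H$ is degenerate, then some frame $V\in\mathbb R^{w\times j}$ in one of these nets has all entries of $HV$ bounded by $1$, where $H$ is restricted to the support.

Fix such a frame. By the Cauchy–Binet formula, some $j\times j$ submatrix of $V$ has determinant at least $1/w$ in modulus. Its singular values are at most $1$, so the smallest is at least $1/w$.

Take one row of $H$, and condition on all its entries except the $j$ that correspond to this submatrix. Those $j$ entries must lie in a fixed ball of radius $\sqrt2\,w$, which contains at most $(4w)^j$ integer points. The probability of this is at most $(4w/P)^j$. Independence of the rows and a union bound finish the proof. ∎

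**Proof of Lemma 2.** For a set $U$, let $\mathcal Z_U$ consist of the members that contain $U$. Choose $U$ maximal under inclusion, subject to $|\mathcal Z_U|\ge d^{-3|U|}|\mathcal Z|$. Then $|\mathcal Z_U|>1$, so the *petals* $z\setminus U$, for $z\in\mathcal Z_U$, have a common size of at least $d/4$. By maximality, a set $V$ disjoint from $U$ lies in at most a fraction $d^{-3|V|}$ of the petals.

Call a petal good if it carries each prescribed label once and is otherwise blank. Every petal is good with the same probability $\pi>0$. Each labeling of $j$ points has probability at least $d^{-2j}$. Hence two petals that share $j$ points are both good with probability at most $\pi^2d^{2j}$.

If $Z$ counts the good petals, summing over the possible intersections gives
$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\le\sum_{j=0}^d\binom dj d^{-3j}d^{2j}=(1+1/d)^d\le e.$$
So $\mathbb P(Z>0)\ge1/e$. Independently, $U$ is entirely blank with probability at least $(1-\frac1{4d})^d\ge3/4$. The product exceeds $1/4$. ∎

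**Proof of Lemma 3.** Every non-zero entry of $\bar\theta$ has modulus at least $1/(8\Lambda^2)>1/p$. So each member of $\Gamma_0$ is non-zero on the whole support of $\bar\theta$, and has at most $k$ further non-zero entries.

Let $\theta_2\in\Gamma_0$ and $\Delta=\theta_2-\theta_0$. Let $[\phi',\psi']$ be a row of $\Delta$, with $\phi\in\mathbb R^p$ and $\psi\in\mathbb R^r$. A row of $\bar A$ meets at most one block $\xi^j$ with $j\geq1$, so $\phi$ meets at most $k+1<\ell^2$ of these blocks. On a block that it misses, (12) shows that $\phi+\bar L'\psi$ equals $\alpha\Psi\psi$.

In the row of $\eta^0$, we have $\psi=v-g$ with $v$ being $k$-sparse. In every other row, $\psi$ is $(k+1)$-sparse. Applying (6) to $Wv/\sigma$ in the first case, and (5) to $W\psi$ in the second, gives
$$\|\psi\|\le\|W\psi\|\le\Lambda\|\Psi\psi\|\le(\Lambda/\alpha)\,\|\phi+\bar L'\psi\|.$$
Also $\|\phi\|\le\|\phi+\bar L'\psi\|+\|\psi\|/4$ and $\Lambda/\alpha\le40\Lambda^4$. Since $\Delta$ has at most $2s\le20\Lambda^4$ non-zero rows,
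$$\|\Delta\|\le80\Lambda^4\|\Delta\widetilde L(\bar\theta)\|_F\le\beta_1\|\Delta\widetilde L(\bar\theta)\|,\qquad\beta_1=360\Lambda^6.$$

For $\theta_1\in\Gamma_0$, Proposition 1 gives $\|L(\theta_1)-\bar L\|\le C_L/p$. With $p\ge2C_L\beta_1$, it follows that $\|\Delta\|\le2\beta_1\|\Delta\widetilde L(\theta_1)\|$. Therefore
$$\|L(\theta_2)-L(\theta_0)\|\le C_L\|\Delta\|\le p\,\|\Delta\widetilde L(\theta_1)\|,$$
which is (4) with $\beta=p$.

For a uniformly stable instance, let $\Delta$ be the difference of any two members of $\Gamma_0$. In each row, $\phi$ meets at most $2k+1<\ell^2$ blocks and $\psi$ is $(2k+1)$-sparse. The same argument then shows that every member of $\Gamma_0$ is $p$-identifiable. ∎
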